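\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathtools,amsmath,amssymb}
\allowdisplaybreaks[4]

\newtheorem{lem}{\bf\emph{Lemma}}
\newtheorem{prop}{\bf\emph{Proposition}}
\newtheorem{thm}{\bf\emph{Theorem}}
\newtheorem{rmk}{\bf\emph{Remark}}
\newtheorem{defn}{\bf\emph{Definition}}
\newtheorem{fact}{\bf\emph{Fact}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mtcq}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wab}{W^{\textup{ab}}}
\newcommand{\txH}{\textup{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Compatibility of the Friedkin--Johnsen Model with Binary Observations\\
Is $\ER$-Complete at Every Tolerance Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of deciding whether a Friedkin--Johnsen (FJ) model on a known network, with unknown stubbornness and initial opinions, can reproduce binary observations up to a normalized Hamming error $\kappa$. On large networks, random guessing meets every tolerance $\kappa>1/2$. We show that for every $\kappa<1/2$ and every sufficiently long constant horizon, the problem on directed weighted networks is complete for the existential theory of the reals. It is already this hard to distinguish data generated exactly by an FJ model from data on which every FJ model has error above $\kappa$. The distinction remains NP-hard when the degrees are bounded and the generating model is contractive and keeps a constant margin from the quantization threshold. NP-hardness extends to undirected unweighted graphs if matches are required to have a margin. Exact compatibility is a linear program for two snapshots, and is complete for the existential theory of the reals for three. Finally, for fixed horizon, margin and accuracy, we give an approximate verification algorithm for influence matrices of bounded norm that are sufficiently close to a given matrix of rank $r$. Its running time is $2^{O(r)}$ times a polynomial, and this dependence on $r$ is optimal under the gap exponential time hypothesis.
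\end{abstract}

\section{Introduction}
Models of opinion dynamics describe real-valued opinions, but the available records are often votes or stances. Before a model is used for prediction or intervention, one would like to know whether it can explain such records at all, and to find parameters that do. For continuous observations of the Friedkin--Johnsen (FJ) model~\cite{fj} on a known network, exact fitting is easy, since each stubbornness parameter solves its own linear equations. Binary observations hide the states and couple these equations. It is therefore important to determine when verification is still computationally possible, and whether it helps to tolerate errors.

\subsection{Related Work}
Methods for learning social influence are surveyed in~\cite{ravazzi}. Estimation from binary states is studied in~\cite{xing23}, and likelihood-based fitting to discrete traces in~\cite{monti}. The verification problem considered here was posed by Xing, Raghavan, Schaub, and Johansson~\cite{source}. They assume that the dynamics is contractive and that few opinions are near the threshold, and reduce approximate verification to a search over a parameter grid whose size is exponential in the number of agents. Relaxing the second assumption and making the search more efficient are left open there.

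Hardness results for the FJ model concern interventions, such as changing susceptibilities~\cite{chan} or adding edges~\cite{biondi}. The closest result on fitting that we know of is~\cite{chistikov}, which shows that learning the network of a majority dynamics is hard. In that setting the states are observed and the network is unknown, whereas here the situation is reversed.

The class $\ER$ of the existential theory of the reals captures the solvability of polynomial systems. A basic complete problem is stretchability~\cite{mnev,shor,matousek}. A PCP theorem for $\ER$ was recently proved in~\cite{stade}, and approximation of order types and stretchability is studied in~\cite{dorfer}. Our $\ER$-hardness proof creates its gap directly and uses neither result.

We borrow two ideas. Combining many linear equations with large coefficients, in order to push the error of a threshold function to $1/2$, comes from the hardness of learning halfspaces with noise~\cite{gr,fgkp}. Those results need noisy data, since an exact halfspace fit is a linear program. Our data are noiseless, and every agent has its own free parameters. Our algorithm adapts the guess-and-round method of~\cite{akk} and subspace enumeration (see~\cite{abs,ahrs}).

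\subsection{Contribution}
The main result is a sharp threshold in the tolerance $\kappa$ (Theorem~\ref{thm:main}). For $\kappa>1/2$, all data on sufficiently large networks are compatible. For every $\kappa<1/2$ and a long enough constant horizon, verification on directed weighted networks is $\ER$-complete, even if compatible data are promised to have an exact fit. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method can guarantee parameters that match $51\%$ of each snapshot of noiseless FJ data. The same construction shows unconditionally that, without a margin assumption, a stubbornness grid may need doubly exponential resolution to beat random guessing (Proposition~\ref{prop:grid}).

Under the assumptions of~\cite{source}, the same gap remains NP-hard on networks of bounded degree, and the exponential cost of the grid search is necessary under the gap exponential time hypothesis (Theorem~\ref{thm:robust}). We also identify two tractable cases, each with a matching lower bound. Exact verification is easy for two snapshots and $\ER$-complete for three (Theorem~\ref{thm:short}). For fixed horizon, margin, accuracy and norm bound, the cost of approximate verification is exponential only in the approximate rank of the influence matrix (Theorem~\ref{thm:alg}).

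\subsection{Outline}
Section~\ref{sec:pre} states the problem and the known results that we use. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:ex} works through two examples, and Section~\ref{sec:con} concludes.

\subsubsection*{Notation}
Let $[m]=\{1,\dots,m\}$. The unit vectors are $e_l$, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y-y'\|_{\txH}$ for the fraction of entries in which two binary vectors differ. For $\alpha\in\RR^m$ and $U\subseteq[m]$, let $\alpha(U)=\sum_{i\in U}\alpha_i$. All inputs and tolerances are rational.

\section{Preliminaries}\label{sec:pre}
This section recalls the model and four facts from the literature, and then defines the verification problem.

\subsection{The Friedkin--Johnsen Model}
The opinions $x(t)\in[0,1]^n$ of $n$ agents and their outputs $y(t)\in\{0,1\}^n$ follow
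\begin{equation}\label{eq:fj}
\begin{aligned}
x(t+1)&=(I-\Lambda)Wx(t)+\Lambda x(0),\\
y(t)&=\mtcq(x(t)).
\end{aligned}
\end{equation}
Here $W$ is row stochastic, and $\Lambda=\mathrm{diag}(\lambda)$ holds the stubbornness parameters $\lambda\in[0,1]^n$. The quantizer $\mtcq$ acts entrywise and returns $1$ exactly when its argument is at least a fixed rational $\gamma\in(0,1)$. We call $\pi=(x(0),\lambda)$ a \emph{configuration}, $a_i=1-\lambda_i$ the \emph{susceptibility} of agent $i$, and $u_i(t)=(Wx(t))_i$ its \emph{field}. Agent $i$ \emph{listens to} $j$ if $W_{ij}>0$.

Adding a constant to all initial opinions adds it to the whole trajectory, and the trajectory is linear in $x(0)$. Except in Section~\ref{sec:alg}, we therefore shift the threshold to $0$ and allow arbitrary real initial opinions. A small positive scaling brings them back to the admissible range and preserves the outputs.

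Since $x_i(t+1)=a_iu_i(t)+\lambda_ix_i(0)$, on any finite horizon each agent has a number $\theta_i$ such that
\begin{equation}\label{eq:thr}
y_i(t+1)=\mtcq(u_i(t)-\theta_i).
\end{equation}
If $a_i=0$, the output is constant and we take $|\theta_i|$ large.

\subsection{Tools from Complexity Theory}
The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the ordered field of reals. It contains NP~\cite{matousek}.

\begin{fact}[\cite{mnev,shor}; see {\cite[Sec.~4]{matousek}}]\label{f:stretch}
The following problem is $\ER$-hard. Given, for each $i\in[m]$, an ordering of $[m]\setminus\{i\}$, decide whether there are $m$ lines, numbered by decreasing slope and with no three concurrent, such that line $i$ meets the others in the given order from left to right.
\end{fact}

\begin{fact}[\cite{gps}]\label{f:gps}
There is $c>0$ such that, for infinitely many $m$, some set of $m$ planar points in general position has the following property. Every set of integer points with the same orientations of all triples has a coordinate of absolute value at least $2^{2^{cm}}$.
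\end{fact}

\begin{fact}[\cite{almss,py}]\label{f:pcp}
There are constants $\delta_0>0$ and $d_0$ for which the following is NP-hard. Given a 3-CNF formula with $m$ clauses and at most $d_0$ occurrences of each variable, distinguish whether it is satisfiable or every truth assignment violates at least $\delta_0m$ clauses.
\end{fact}

The gap exponential time hypothesis (Gap-ETH)~\cite{dinur,mr}, in its bounded-occurrence form, states that for some $\delta_0$ and $d_0$ this task cannot be solved in time $2^{o(m)}$.

\begin{fact}[\cite{alon}]\label{f:exp}
For fixed $d\ge3$ and all large $m$ with $md$ even, one can construct in polynomial time a simple $d$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt d$.
\end{fact}

\subsection{Specification and Problem Statement}
An \emph{instance} consists of $W$ and observations $\tilde y(0),\dots,\tilde y(T)$. The error of a configuration is
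\[
E(\pi)=\max_{0\le t\le T}\|y(t)-\tilde y(t)\|_{\txH}.
\]
The specification $\Phi^\kappa$ of~\cite{source} holds exactly when $E(\pi)\le\kappa$.

{\bf Problem.} Given an instance and a tolerance $\kappa$, decide whether some configuration satisfies $E(\pi)\le\kappa$.

The formulation in~\cite{source} also allows prior restrictions on $\pi$. Our lower bounds do not need them.

Margins are measured on the original scale $[0,1]$. A configuration has \emph{margin} $\eta$ if $|x_i(t)-\gamma|\ge\eta$ for all $i$ and all $t\ge0$. The \emph{robust error} $E_\eta(\pi)$ is defined like $E(\pi)$, except that agent $i$ also counts as a mismatch at time $t$ when $|x_i(t)-\gamma|<\eta$.

\section{Main Results}\label{sec:main}
We first construct networks in which an inconsistency among a few influential agents makes almost all other agents fail. The two main hardness theorems follow by encoding different problems in these few agents. We then turn to short horizons and to influence matrices of low rank.

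\subsection{Amplifying an Inconsistency}
Fix $\kappa\in[0,1/2)$ and an integer $K\ge3$ such that
\begin{equation}\label{eq:K}
\sqrt{(\ln K)/K}\le\eps\coloneqq(1/2-\kappa)/3 .
\end{equation}
Agents that listen only to one common source have proportional trajectories after time $0$, up to additive constants. The next definition isolates this property.

\begin{defn}[Relay System]
A \emph{relay system} is a finite set of \emph{relays}, partitioned into \emph{cells}, together with a nonempty list of \emph{tests}. Each test consists of $K$ \emph{references} $X_1,\dots,X_K$ and $M\ge1$ \emph{residuals} $Y_1,\dots,Y_M$, all of which are integer linear combinations of relays. Its \emph{support} is the set of relays that appear in it.

An \emph{assignment} gives each cell a vector $z\in\RR^K$ and each relay $k$ a \emph{gain} $a_k\ge0$. A relay $k$ in that cell has value $a_kz$, so references and residuals take values in $\RR^K$. The assignment is \emph{perfect} if $X_l=e_l$ and $Y_j=0$ for all $l,j$ in every test. For a given test and $f\in\RR^K$, put $\rho(f)=\max_j|\ip{f}{Y_j}|$. The test is \emph{masked} if there is $w\in\RR^K$ such that
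\begin{equation}\label{eq:mask}
|\ip{f}{X_l}|\le2\rho(f)\quad\text{for all } f\perp w,\ l\in[K].
\end{equation}
\end{defn}

For a positive integer $N$, let $L=2K(M+1)(N+1)^M+1$. For $p\in[N]$ and $\sigma\in\{0,1\}^K$, a test defines the combination
\begin{equation}\label{eq:F}
F(p,\sigma)=\sum_{l=1}^K\sigma_lX_l+L\sum_{j=1}^Mp^jY_j .
\end{equation}
A perfect assignment gives $F(p,\sigma)=\sigma$. In a masked test, thresholding $F(p,\sigma)$ recovers almost nothing of $\sigma$, even if the threshold is chosen with knowledge of $\sigma$.

\begin{lem}\label{lem:mask}
Suppose that a test is masked and $N\ge MK^3/\eps$. Then for every $b\in\RR^K$, the average of
\[
\min_{\theta\in\RR}\|\mtcq(b+F(p,\sigma)-\theta\one)-\sigma\|_{\txH}
\]
over $p\in[N]$ and $\sigma\in\{0,1\}^K$ is at least $(1-\eps)(1/2-\eps)$.
\end{lem}
\begin{proof}
Let $w$ be as in~\eqref{eq:mask}. For $y\in\{0,1\}^K$, let $O_y$ be the open orthant whose positive coordinates are those with $y_t=1$. For $G\in\RR^K$, define
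\[
\mathcal P(G)=\{y: O_y\text{ meets }G+\mathrm{span}(w,\one)\}.
\]
Every vector $\mtcq(G-\theta\one)$ lies in $\mathcal P(G)$, because lowering $\theta$ slightly removes zero entries without changing the output. Distinct members of $\mathcal P(G)$ correspond to distinct regions cut out by the $K$ lines $G_t+sw_t-\theta=0$ in the $(s,\theta)$-plane. Hence $|\mathcal P(G)|\le1+K+\binom K2\le K^2$.

Let $\mathcal H=\{w,\one\}^\perp$. Call a nonzero $f\in\mathcal H$ a \emph{circuit} if every vector of $\mathcal H$ supported inside the support of $f$ is a multiple of $f$. Since $\mathcal H$ has codimension at most two, a circuit has at most three nonzero entries. So there are at most $K^3$ circuits up to scaling.

We claim that $y\in\mathcal P(G)$ if and only if $\ip fG>0$ for every circuit $f$ in the closure $\overline{O_y}$. Necessity follows by pairing $f$ with a point of the intersection. If the intersection is empty, the separation theorem gives a nonzero $f\in\mathcal H\cap\overline{O_y}$ with $\ip fG\le0$. The pointed cone $\mathcal H\cap\overline{O_y}$ is generated by its extreme rays, so we may take $f$ extreme. Then $f$ is a circuit, since it can be perturbed in both directions within the cone by any vector of $\mathcal H$ supported inside its support. This proves the claim. In particular, $\mathcal P(G)$ depends only on the signs of $\ip fG$ over the circuits $f$.

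Put $G_p=b+F(p,0)$ and fix a circuit $f$. By~\eqref{eq:mask}, for every $\sigma$,
\begin{equation}\label{eq:pert}
|\ip{f}{b+F(p,\sigma)}-\ip{f}{G_p}|\le2K\rho(f).
\end{equation}
If $\rho(f)=0$, the two inner products are equal. Otherwise, $p\mapsto\ip f{G_p}$ is a polynomial of degree at most $M$ with a coefficient of absolute value $L\rho(f)$. The Lagrange basis polynomials for $M+1$ distinct nodes in $[N]$ have coefficients of absolute value at most $(N+1)^M$. Thus, if $|\ip f{G_p}|\le2K\rho(f)$ held at $M+1$ nodes, all coefficients would be at most $(L-1)\rho(f)$ in absolute value, which is false. So the two inner products in~\eqref{eq:pert} have the same sign for all $\sigma$, except for at most $M$ values of $p$.

After discarding at most $MK^3\le\eps N$ values of $p$, we therefore have $\mathcal P(b+F(p,\sigma))=\mathcal P(G_p)$ for all $\sigma$. For fixed $y$ and uniform $\sigma$, the variable $1/2-\|y-\sigma\|_{\txH}$ is centered and sub-Gaussian with variance proxy $1/(4K)$. The expected maximum of at most $K^2$ such variables is at most $\sqrt{2\ln(K^2)/(4K)}\le\eps$. Each remaining $p$ thus has average at least $1/2-\eps$.
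\end{proof}

The next lemma realizes~\eqref{eq:F} in an FJ network. Call a family of relay systems \emph{bounded} if $M$, the coefficients, the cell sizes and the support sizes are $O(1)$, and every relay appears in at least one and at most $O(1)$ tests.

\begin{lem}\label{lem:net}
From a relay system with $m$ tests one can construct in polynomial time an instance with $T=K+1$ such that the following hold.
\begin{enumerate}
\item If a perfect assignment exists, then some configuration has $E(\pi)=0$ and $\|(I-\Lambda)W\|\le1/2$.
\item Every configuration $\pi$ induces an assignment whose gains are susceptibilities in $\pi$. If at least $(1-\eps)m$ tests are masked under it, then $E(\pi)\ge\kappa+\eps/2$.
\item For a bounded family, $n=O(m)$, every row and column of $W$ has $O(1)$ nonzero entries, and these entries have a common denominator $O(1)$. If the perfect assignment also has bounded entries, the configuration in 1) has a constant positive margin.
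\end{enumerate}
\end{lem}
\begin{proof}
\emph{Construction.} A \emph{chain} consists of agents $v_0,\dots,v_{K+1}$, where $v_j$ listens only to $v_{j+1}$ for $j\le K$, and $v_{K+1}$ listens only to itself. Its \emph{head} is $v_0$. Create one chain for each cell and one for each test. For each relay, create an agent that listens only to the head of its cell. These $n_0$ agents form the \emph{core}, and all their observations are $1$.

Let $N=\lceil\max\{MK^3,n_0/m\}/\eps\rceil$. For each test, with support $S$, and each $(p,\sigma)$, create a \emph{follower}. Let $c_k$ be the coefficient of relay $k$ in $F(p,\sigma)$, and let $\Gamma$ be one plus the largest $|c_k|$ over all followers. The follower gives weight $(\Gamma+c_k)/Z$ to each $k\in S$ and weight $\Gamma/Z$ to the head $h$ of its test, where $Z$ normalizes the row. Its observations are
\[
(0,0,\sigma_1,\dots,\sigma_K).
\]
Since $K$ is fixed, the number of agents and the bit length of the weights are polynomial. Followers make up at least a fraction $1-\eps$ of all agents. The field $u$ of a follower satisfies
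\begin{equation}\label{eq:field}
Zu(t)=\sum_{k\in S}c_kx_k(t)+\Gamma\Big(x_h(t)+\sum_{k\in S}x_k(t)\Big).
\end{equation}

\emph{Part 1.} Let $D$ be the largest number of nonzero entries in a row or column of $W$, and put $\bar a=1/(4D)$. Give all chain agents susceptibility $\bar a$. For $t\le K+1$,
\[
x_{v_0}(t)=\bar a^tx_{v_t}(0)+(1-\bar a)\sum_{j<t}\bar a^jx_{v_j}(0),
\]
and $x_{v_0}$ is constant from time $K+1$ on. This system is triangular, so a head can follow any sequence that vanishes from time $K+1$ on.

Scale the gains of the perfect assignment down, and its cell vectors up by the same factor, so that all gains are at most $\bar a$. Let the head of a cell with vector $z$ follow $(z_1,\dots,z_K,0,\dots)$. Give relay $k$ initial opinion $0$ and susceptibility $a_k$. Its trajectory is then $(0,a_kz_1,\dots,a_kz_K,0,\dots)$. Let the head of each test follow $-\sum_{k\in S}x_k(t)$. By~\eqref{eq:field}, a follower has field $\sigma_t/Z$, where we set $\sigma_t=0$ for $t\notin[K]$.

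Now add a constant $C\ge1$ to all initial opinions in the core, so that they are all at least $1$. Core opinions then remain at least $1$, and the field of a follower becomes $C+\sigma_t/Z$. Give the follower susceptibility $\bar a$ and initial opinion $-\bar a(C+1/(2Z))/(1-\bar a)<0$. Its opinion at time $t+1$ is
\begin{equation}\label{eq:honest}
\bar a(\sigma_t-1/2)/Z .
\end{equation}
All observations are therefore matched. Since $\|W\|^2$ is at most the product of the largest row sum and the largest column sum, $\|(I-\Lambda)W\|\le\bar a\sqrt D\le1/2$.

\emph{Part 2.} Given any $\pi$, assign to each cell the trajectory of its head at times $0,\dots,K-1$, and to each relay its susceptibility. Then $(x_k(1),\dots,x_k(K))$ is the value of relay $k$ plus a multiple of $\one$. By~\eqref{eq:field},
\begin{equation}\label{eq:ideal}
Z\,(u(1),\dots,u(K))\in b+F(p,\sigma)+\RR\one,
\end{equation}
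where $b$ depends on the test but not on $(p,\sigma)$. By~\eqref{eq:thr}, the outputs of the follower at times $2,\dots,K+1$ equal $\mtcq(b+F(p,\sigma)-\theta\one)$ for some $\theta$. Apply Lemma~\ref{lem:mask} to each masked test. The error, averaged over these times and over all agents, is at least
\[
(1-\eps)^3(1/2-\eps)\ge1/2-5\eps/2=\kappa+\eps/2 .
\]

\emph{Part 3.} For a bounded family $n_0=O(m)$, so $N$, $L$, $\Gamma$, $Z$ and $D$ are $O(1)$. If the perfect assignment is bounded, so are all initial opinions in Part 1. By~\eqref{eq:honest} and the choice of $C$, all opinions stay a constant distance from $0$. A constant rescaling moves them into the admissible range.
\end{proof}

\subsection{Hardness at Every Tolerance Below One Half}
A \emph{ratio system} is a list of pairs $(U,V)$ of nonempty subsets of a finite index set. A \emph{solution} is a pair of nonnegative vectors $\alpha,\beta$ such that
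\begin{equation}\label{eq:ratio}
\alpha(U)\beta(V)>\alpha(V)\beta(U)
\end{equation}
for all listed pairs. Any solution can be perturbed to a positive one, and $\alpha$ and $\beta$ can be scaled separately.

\begin{lem}\label{lem:ratio}
Solvability of ratio systems is $\ER$-hard. Moreover, for infinitely many $m$ there is a solvable ratio system of size $m^{O(1)}$ in which every integer solution has an entry at least $2^{2^{cm}}/m$.
\end{lem}
\begin{proof}
Consider lines with slopes $g_1>\dots>g_m$ and intercepts $h_i$, and put $\alpha_i=g_i-g_{i+1}$ and $\beta_i=h_{i+1}-h_i$. Lines $i<j$ cross at abscissa $\beta(U)/\alpha(U)$, where $U=\{i,\dots,j-1\}$. A horizontal translation makes all these abscissae positive, and hence $\beta>0$. The orderings in Fact~\ref{f:stretch} are thus inequalities of the form~\eqref{eq:ratio}. Conversely, a positive solution defines lines with these orderings.

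Next, rotate, shear and relabel the points of Fact~\ref{f:gps} so that both coordinates increase with the index. Let $(\alpha_i,\beta_i)$ be the differences of consecutive points. The orientation of $i<j<k$ is the sign of $\alpha(U)\beta(V)-\alpha(V)\beta(U)$, where $U=\{i,\dots,j-1\}$ and $V=\{j,\dots,k-1\}$. Prescribing these signs gives a solvable ratio system. An integer solution with entries at most $d$ yields integer points with the same orientations and coordinates in $[0,md]$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
For every $\kappa\in[0,1/2)$ there is $T_0$ such that, for every fixed $T\ge T_0$, it is $\ER$-hard to distinguish the following two cases for general stochastic matrices $W$:
\begin{itemize}
\item some configuration has $E(\pi)=0$;
\item every configuration has $E(\pi)>\kappa$.
\end{itemize}
The verification problem with these $\kappa$ and $T$ is $\ER$-complete. In contrast, if $\kappa>1/2$ and $2n(\kappa-1/2)^2>\ln(T+1)$, every instance has a configuration with $E(\pi)\le\kappa$.
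\end{thm}
\begin{proof}
Choose $T_0$ so that $K=T-1$ satisfies~\eqref{eq:K} for all $T\ge T_0$. Given a ratio system, we build a relay system with a single test. We use the same symbol for a relay and its value.

For each $l\in[K]$, one cell contains the reference relay $X_l$, relays $A_{l,i}$ and $B_{l,i}$ for every index $i$, and a relay $S_{l,U,V}$ for every listed pair. Write $A_l(U)=\sum_{i\in U}A_{l,i}$, and similarly for $B_l(U)$. For all $l\ne l'$ and every listed $(U,V)$, add a new cell with two relays $P,Q$, and the two residuals
\begin{equation}\label{eq:res}
\begin{aligned}
&P-(A_l(U)-X_l-S_{l,U,V})-(B_{l'}(U)+X_{l'}),\\
&Q-(A_l(V)+X_l)-(B_{l'}(V)-X_{l'}).
\end{aligned}
\end{equation}

Suppose that the ratio system is solvable. After scaling up a positive solution, all its entries exceed $1$, and each listed pair has a number $s\ge0$ with
\[
(\alpha(U)-1-s)(\beta(V)-1)=(\alpha(V)+1)(\beta(U)+1).
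\]
Assign $e_l$ to cell $l$, and the gains $1,\alpha_i,\beta_i,s$ to $X_l,A_{l,i},B_{l,i},S_{l,U,V}$. The residuals vanish for
\begin{align*}
P&=(\alpha(U)-1-s)e_l+(\beta(U)+1)e_{l'},\\
Q&=(\alpha(V)+1)e_l+(\beta(V)-1)e_{l'}.
\end{align*}
These vectors are positive multiples of each other, so they can be values in one cell. The assignment is perfect.

Conversely, suppose that the test is not masked under some assignment. As~\eqref{eq:mask} fails for $w=0$, after scaling there are $f_0$ and $l$ with
\[
\ip{f_0}{X_l}=\max_{j}|\ip{f_0}{X_j}|=1,\qquad\rho(f_0)<1/2.
\]
As it fails for $w=X_l$, there are $f'\perp X_l$ and $l'\ne l$ with $\ip{f'}{X_{l'}}=1$ and $\rho(f')<1/2$. Set $f=f_0-\ip{f_0}{X_{l'}}f'$. Then $\ip f{X_l}=1$, $\ip f{X_{l'}}=0$ and $\rho(f)<1$.

In particular, $X_l$ and $X_{l'}$ have positive gains. Every relay of cell $l$ is therefore a nonnegative multiple of $X_l$, and likewise for $l'$. Define $\alpha,\beta\ge0$ by $A_{l,i}=\alpha_iX_l$ and $B_{l',i}=\beta_iX_{l'}$. Pairing~\eqref{eq:res} with $f$ and $f'$ gives
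\begin{align*}
\ip fP&<\alpha(U),&\ip{f'}P&>\beta(U),\\
\ip fQ&>\alpha(V),&\ip{f'}Q&<\beta(V).
\end{align*}
The vectors $P$ and $Q$ are nonzero and lie in one cell, so they are positive multiples of each other. Since $\ip{f'}P$ and $\ip fQ$ are positive, all four inner products are positive, and
\begin{align*}
\alpha(U)\beta(V)&>\ip fP\ip{f'}Q\\
&=\ip fQ\ip{f'}P>\alpha(V)\beta(U).
\end{align*}
Hence $(\alpha,\beta)$ is a solution. If the ratio system has no solution, the test is thus masked under every assignment. Lemma~\ref{lem:net} completes the reduction.

For membership in $\ER$, introduce variables for all $\lambda_i$ and $x_i(t)$, together with $0$--$1$ variables that indicate mismatches. The dynamics and the condition $E(\pi)\le\kappa$ are then expressed by a formula of polynomial size.

Finally, let $\kappa>1/2$. Take $\lambda=\one$ and independent uniformly random initial outputs. By Hoeffding's inequality, $E(\pi)>\kappa$ has probability at most $(T+1)e^{-2n(\kappa-1/2)^2}<1$.
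\end{proof}

\begin{rmk}
By~\eqref{eq:K}, $T_0=O(\eps^{-2}\log(1/\eps))$ suffices. The networks in the proof are directed and weighted, and their degrees are unbounded. They have no cycles other than self-loops.
\end{rmk}

The reduction also limits grid abstractions, with no complexity hypothesis.

\begin{prop}\label{prop:grid}
Let $\kappa<1/2$ and fix $T\ge T_0$. There are $c'>0$ and instances with arbitrarily many agents such that some configuration has $E(\pi)=0$ and $\|(I-\Lambda)W\|\le1/2$, while a configuration with $E(\pi)\le\kappa$ and $\lambda\in\{0,1/d_\lambda,\dots,1\}^n$ exists only if $d_\lambda\ge2^{2^{n^{c'}}}$.
\end{prop}
\begin{proof}
Apply the reduction to the second family in Lemma~\ref{lem:ratio}, so that $m\le n\le m^{O(1)}$. If $E(\pi)\le\kappa$, the induced assignment does not mask the test. The preceding proof then gives a solution in which $\alpha$ and $\beta$ are proportional to the susceptibilities of the relays $A_{l,i}$ and $B_{l',i}$, respectively. Separate scaling turns it into an integer solution with entries at most $d_\lambda$. So $d_\lambda\ge2^{2^{cm}}/m$.
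\end{proof}

Thus the margin condition in~\cite[Assumption~2]{source} cannot simply be dropped from the grid method, even if the tolerance is enlarged from $0$ to $0.49$.

\subsection{Hardness Under Margin and Contraction}
Call a configuration \emph{$\eta$-regular} if it has margin $\eta$ and $\|(I-\Lambda)W\|\le1/2$. It then satisfies the contraction condition of~\cite{source}, and also Assumption~2 there for every $\delta<\eta^2/2$. The next theorem shows that the gap persists for such configurations.

\begin{thm}\label{thm:robust}
For every $\kappa\in[0,1/2)$ and every fixed $T\ge T_0$ there is $\eta_0>0$ for which the following hold.
\begin{enumerate}
\item On directed networks with bounded in- and out-degrees, where $W$ is obtained by normalizing bounded integer weights, it is NP-hard to distinguish whether some $\eta_0$-regular configuration has $E(\pi)=0$ or every configuration has $E(\pi)>\kappa$.
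\item Fix $\eta\in(0,\eta_0]$. For row-normalized adjacency matrices of simple undirected graphs, with a degree bound depending on $\kappa$, $T$ and $\eta$, it is NP-hard to distinguish whether some $\eta_0$-regular configuration has $E(\pi)=0$ or every configuration has $E_\eta(\pi)>\kappa$.
\end{enumerate}
Under Gap-ETH, the constants can be chosen so that neither task can be solved in time $2^{o(n)}$.
\end{thm}
\begin{proof}
\emph{Part 1.} Let $K=T-1$ and take a formula as in Fact~\ref{f:pcp}. For each variable $j$ and each $l\in[K]$, create a cell with relays $P_{j,l}$ and $Q_{j,l}$, and one relay $R_{o,l}$ for each occurrence $o$ of $j$. Let $s_o=1$ for a positive occurrence and $s_o=-1$ for a negated one.

Place a graph from Fact~\ref{f:exp} on the $m$ clauses, with even degree $d\ge4K/(\eps\delta_0)$. Each vertex defines a test that uses its $d$ neighboring clauses. Pick a variable $j_0$ in these clauses, and take the references $X_l=P_{j_0,l}-Q_{j_0,l}$. The residuals are
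\begin{equation}\label{eq:sat}
P_{j,l}-Q_{j,l}-X_l,\qquad\sum_{o\in\mathcal C}s_oR_{o,l}-X_l,
\end{equation}
for all $l$, all neighboring clauses $\mathcal C$, and all variables $j$ in them. Pad with zero residuals so that all tests have the same $M$. This family is bounded.

Given a satisfying truth assignment, give cell $(j,l)$ the vector $e_l$ if $j$ is true and $-e_l$ otherwise. Give $(P_{j,l},Q_{j,l})$ the gains $(1,0)$ or $(0,1)$, respectively. In each clause, give gain $1$ to the relays of one true occurrence and gain $0$ to the others. This assignment is perfect and has bounded entries.

Suppose instead that every truth assignment violates at least $\delta_0m$ clauses, and consider any assignment of the relay system, with cell vectors $z_{j,l}$. For each $l$, declare $j$ true if the gain of $P_{j,l}$ exceeds that of $Q_{j,l}$. By the expander mixing lemma, two vertex sets with no edge between them have sizes whose product is at most $4m^2/d$. So all but a fraction $4K/(d\delta_0)\le\eps$ of the tests use a violated clause for each of these $K$ truth assignments.

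Every such test is masked with $w=0$. Otherwise, some $f$ and $l$ satisfy $\ip f{X_l}=1>\rho(f)$. The first residuals in~\eqref{eq:sat} give $\ip f{P_{j,l}-Q_{j,l}}>0$. Hence $\ip f{z_{j,l}}$ is positive for the true variables of the test and negative for the false ones. In a violated clause, every term $s_o\ip f{R_{o,l}}$ is then nonpositive. The residual of that clause gives $\rho(f)\ge1$, a contradiction. Lemma~\ref{lem:net} now proves Part 1. Denote the margin it provides by $2\eta_0$.

\emph{Part 2.} Start from the instance just built, and let $Z_0=O(1)$ be a common denominator of the entries of $W$. Give followers level $0$, relays level $1$, and the chain agents $v_j$ level $j+2$. Write $\ell_i$ for the level of $i$. Apart from self-loops, agents listen only to higher levels.

Let $\omega$ be a large integer. The constants in $O(\cdot)$ below do not depend on $\omega$. Replace each agent by a group of copies with the same observations, where all groups have the same large even constant size. Whenever $W_{ij}>0$, take a graph from Fact~\ref{f:exp} of that size and of degree
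\[
\omega^{\ell_i+1}Z_0W_{ij}\ge\omega .
\]
If $i\ne j$, join the two groups by its bipartite double cover. If $i=j$, place it inside the group. The result is a simple undirected graph of bounded degree. A copy of $i$ has $\omega^{\ell_i+1}Z_0$ edges arising from row $i$ of $W$, and at most $D\omega^{\ell_i}Z_0$ other edges.

If the formula is satisfiable, give all copies the parameters of the original agent. The groups then follow~\eqref{eq:fj} with a matrix whose rows are within $O(1/\omega)$ of those of $W$ in the $1$-norm. Since all susceptibilities are at most $1/2$, the opinions change by $O(1/\omega)$, uniformly in time. For large $\omega$, the outputs are unchanged and the margin is at least $\eta_0$. The new influence matrix has column sums at most $2D$, and $\bar a\sqrt{2D}\le1/2$. So the configuration is $\eta_0$-regular.

In the other case, consider any configuration of the new network. Its shifted opinions lie in $[-1,1]$. Let $\bar x_j(t)$ be the mean opinion in group $j$. By the eigenvalue bound, the fields in group $i$ differ from $\sum_jW_{ij}\bar x_j(t)$ by $O(\omega^{-1/2})$ in root mean square. For a relay $k$ whose cell has head $v$, this gives
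\[
\bar x_k(t+1)=\bar a_k\bar x_v(t)+\text{const}+O(\omega^{-1/2}),
\]
where $\bar a_k$ is the mean susceptibility in group $k$.

Use the gains $\bar a_k$ and the mean trajectories of the heads as an assignment. By Part 1, it masks at least $(1-\eps)m$ tests. Within each follower group, the fields are within $O(\omega^{-1/2})$, in root mean square, of a common field of the form~\eqref{eq:ideal}. If the copies responded to these common fields, the average error would be at least $\kappa+\eps/2$, because Lemma~\ref{lem:mask} allows the best threshold for every copy. A mismatch under the common field is counted by $E_\eta$ unless the two fields differ by at least $\eta$. By Markov's inequality,
\[
E_\eta(\pi)\ge\kappa+\eps/2-O(1/(\omega\eta^2)),
\]
which exceeds $\kappa$ for large $\omega$.

Both reductions have $n=O(m)$, which proves the statement under Gap-ETH.
\end{proof}

\subsection{Two Snapshots Versus Three}
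The preceding theorems use a long constant horizon. For exact matching, we can determine the horizon at which hardness begins.

\begin{thm}\label{thm:short}
For general stochastic matrices and $\kappa=0$, the verification problem is solvable in polynomial time if $T=1$, and is $\ER$-complete for every fixed $T\ge2$.
\end{thm}
\begin{proof}
The opinion $x_i(t+1)$ lies between $x_i(0)$ and $u_i(t)$. Hence
\begin{equation}\label{eq:flip}
y_i(t+1)\ne y_i(0)\ \Longrightarrow\ \mtcq(u_i(t))=y_i(t+1).
\end{equation}
For $T=1$, it is thus necessary that $\mtcq(x(0))=\tilde y(0)$, and that $\mtcq((Wx(0))_i)=\tilde y_i(1)$ for every agent whose observation changes. These conditions also suffice: take $\lambda_i=0$ for those agents and $\lambda_i=1$ for the rest. By homogeneity, each condition ``$<0$'' may be replaced by ``$\le-1$'', which gives a linear program.

For $T\ge2$, membership in $\ER$ was shown above, and we reduce from ratio systems. An agent that listens only to itself has a constant opinion. Represent each $\alpha_i$ and $\beta_i$ by such a constant agent, observed as $1$. For a listed pair, write $A=\alpha(U)$, $B=\beta(U)$, $A'=\alpha(V)$ and $B'=\beta(V)$. Add an agent $g$ that listens only to a new agent $h$, which listens only to a new constant agent. The observations of $g$ are $(0,1,\dots,1)$, and those of the other two are all $1$. We will enforce
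\begin{equation}\label{eq:four}
\begin{aligned}
x_h(0)&>A-B+A',&x_h(1)&<A-B,\\
x_g(0)&<-B,&x_g(1)&<B'.
\end{aligned}
\end{equation}
With $a=a_g$, these inequalities and the observations imply
\begin{align*}
0&\le x_g(2)=ax_h(1)+(1-a)x_g(0)<aA-B,\\
B'&>x_g(1)=x_g(2)+a(x_h(0)-x_h(1))\ge aA'.
\end{align*}
So $A>0$ and $AB'>aAA'\ge A'B$, which is~\eqref{eq:ratio}.

Conversely, take a positive solution and scale $\beta$ so that $B<A$ for all pairs. Choose $a<1$ slightly above $B/A$, so that $a(A+A')-B<B'$. For small $\zeta>0$, set $\lambda_h=0$, $x_h(0)=A-B+A'+\zeta$ and $x_g(0)=-B-\zeta$, and give the new constant agent the opinion $A-B-\zeta$. Then $x_g(t)=aA-B-\zeta>0$ for $t\ge2$. The observations and~\eqref{eq:four} hold, and
\begin{equation}\label{eq:order}
\begin{aligned}
&x_h(0)>x_h(1)=x_h(2)=\cdots,\\
&x_g(1)>x_g(2)=x_g(3)=\dots>x_g(0).
\end{aligned}
\end{equation}

It remains to enforce~\eqref{eq:four}. Each inequality has the form $\phi(t_0)>\psi(t_0)$ with $t_0\in\{0,1\}$. Here $\phi$ and $\psi$ are possibly empty sums of opinions, and together they involve one nonconstant agent. Add two constant agents observed as $1$ and $0$. The sum $\nu$ of their opinions can be any real number. Add two monitors whose fields are positive multiples of $\phi+\nu$ and $\psi+\nu$. The first is observed as $0$ initially, and as $1$ at time $t+1$ exactly when $\phi(t)\ge\phi(t_0)$ according to~\eqref{eq:order}. The second is observed as $1$ initially, and as $0$ at time $t+1$ exactly when $\psi(t)\le\psi(t_0)$ according to~\eqref{eq:order}. These observations do not depend on the solution.

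If they are matched, then~\eqref{eq:flip} gives $\phi(t_0)\ge-\nu>\psi(t_0)$. In the other direction, choose $-\nu$ strictly between $\psi(t_0)$ and $\phi(t_0)$, and give both monitors stubbornness $1/2$. The threshold of a monitor in~\eqref{eq:thr} is then minus its initial opinion. Put it slightly below the field at $t_0$ for the first monitor, and slightly above the field at $t_0$ for the second. This produces all the prescribed observations.
\end{proof}

\subsection{Influence Matrices of Low Approximate Rank}\label{sec:alg}
An experiment in~\cite{source} suggests that community structure speeds up verification. The following theorem gives a guarantee of this kind. We return to opinions in $[0,1]$ and the threshold $\gamma$.

\begin{thm}\label{thm:alg}
Fix $T$, $B\ge1$ and $\eta,\delta>0$. There are $\tau>0$ and a deterministic algorithm with the following property. Given an instance with $\|W\|\le B$ and a matrix $\Wab$ of rank $r$ with $\|W-\Wab\|\le\tau$, it returns a configuration $\pi$ with
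\[
E_{\eta/2}(\pi)\le\min_{\pi'}E_\eta(\pi')+\delta,
\]
in time $2^{O(r)}$ times a polynomial in the input size.
\end{thm}
\begin{proof}
Let $\kappa^*$ be the minimum, and write $\|v\|_n=\|v\|/\sqrt n$. In the error estimates, the constants in $O(\cdot)$ depend only on $T$, $B$ and $\eta$. Let $1/\tau$ be a large integer, and let $\mathcal G\subset[0,1]^2$ be the grid of mesh $\tau$. By induction on $t$, rounding a configuration to $\mathcal G^n$ changes each opinion up to time $T$ by at most $(T+1)\tau$. So some $\pi^*\in\mathcal G^n$, with trajectory $x^*$, has $E_{0.9\eta}(\pi^*)\le\kappa^*$. If $r+1>\tau^2n$, search all $|\mathcal G|^n=2^{O(r)}$ grid points. Assume now that $r+1\le\tau^2n$.

The ball $\|v\|_n\le B+1$ in the range of $\Wab$ has a $\tau$-net of size $2^{O(r)}$, obtained from a lattice in an orthogonal basis. For each $t<T$, guess a net point and clip its entries to $[0,1]$ to obtain $\hat u(t)$. Also guess numbers $\hat b(t)\in\{0,1/n,\dots,1\}$ for $t\le T$. The algorithm tries all guesses.

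For $\pi\in\mathcal G^n$, define decoupled opinions by $\hat x(0)=x(0)$ and
\[
\hat x(t+1)=(I-\Lambda)\hat u(t)+\Lambda x(0).
\]
Let $b(t)$ be the fraction of agents for which $\hat x_i(t)$ gives the wrong output or is within $0.7\eta$ of $\gamma$. Put
\[
\Psi(\pi)=\sum_{t<T}\|\Wab\hat x(t)-\hat u(t)\|_n^2+\sum_{t\le T}(b(t)-\hat b(t))^2.
\]
Some guess satisfies $\|\hat u(t)-Wx^*(t)\|_n\le2\tau$, and has $\hat b(t)$ equal to the value of $b(t)$ at $\pi^*$. For this guess, the decoupled opinions of $\pi^*$ are within $2\tau$ of $x^*(t)$ in $\|\cdot\|_n$. Hence $\Psi(\pi^*)=O(\tau^2)$ and, by Markov's inequality, $\hat b(t)\le\kappa^*+O(\tau^2)$.

Since $\hat x_i$ depends only on the parameters $\pi_i$ of agent $i$, we can write $\Psi(\pi)=\|\sum_i\psi_i(\pi_i)-\psi_0\|^2$. The squared Frobenius norm of $\Wab$ is at most $r(B+1)^2$, so
\[
\sum_i\max_{\pi_i}\|\psi_i(\pi_i)\|^2\le\frac{Tr(B+1)^2+T+1}{n}=O(\tau^2).
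\]
Minimize $\|\sum_i\mathbb E\,\psi_i(\pi_i)-\psi_0\|^2$ over one distribution on $\mathcal G$ for each agent. This is a convex quadratic program, and its value is at most $\Psi(\pi^*)$. Under independent sampling from an optimal solution the variances add, so $\mathbb E\,\Psi=O(\tau^2)$. Fixing the agents one at a time by conditional expectations gives $\pi\in\mathcal G^n$ with $\Psi(\pi)=O(\tau^2)$.

The true trajectory of this $\pi$ satisfies
\begin{align*}
&\|x(t+1)-\hat x(t+1)\|_n\le\|Wx(t)-\hat u(t)\|_n\\
&\qquad\le B\|x(t)-\hat x(t)\|_n+\tau+\sqrt{\Psi(\pi)}.
\end{align*}
Thus $\|x(t)-\hat x(t)\|_n=O(\tau)$ for $t\le T$. Markov's inequality gives
\[
E_{\eta/2}(\pi)\le\max_tb(t)+O(\tau^2)\le\kappa^*+O(\tau).
\]
Choose $\tau$ so that the last term is at most $\delta$, and return the candidate with the smallest $E_{\eta/2}$.
\end{proof}

\begin{rmk}
A block-constant matrix with $r$ communities has rank at most $r$. If $W$ is close enough to such a matrix, the running time is polynomial for up to $O(\log n)$ communities. Contraction is not needed. On the instances in the first part of Theorem~\ref{thm:robust}, $\|W\|$ is bounded and we may take $\Wab=W$, so that $r\le n$. Under Gap-ETH, the factor $2^{O(r)}$ therefore cannot be improved to $2^{o(r)}$ in general.
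\end{rmk}

\section{Numerical Examples}\label{sec:ex}
Two examples, both of which can be checked by hand, illustrate the constructions.

First, take $X_l=e_l$, $M=K$ and $b=0$ in Lemma~\ref{lem:mask}. If all residuals vanish, every follower recovers $\sigma$ with the threshold $1/2$. If instead $Y_l=e_l$, the test is masked and $F(p,\sigma)_t=\sigma_t+Lp^t$. The value $p=1$ is exceptional, since the threshold absorbs the constant $L$. For $p\ge2$ the field increases with $t$, so only $K+1$ output sequences are possible. The maximal inequality used in the lemma bounds the average error of these followers from below by $1/2-\sqrt{\ln(K+1)/(2K)}$. This exceeds $0.34$ for $K=100$ and $0.47$ for $K=10^4$.

Second, take $A=A'=4$, $B=1$ and $B'=3$ in the proof of Theorem~\ref{thm:short}. With $a=1/3$ and $\zeta=1/6$, agent $h$ moves from $43/6$ to $17/6$, and agent $g$ takes the values $-7/6$, $29/18$ and $1/6$. Its outputs are $(0,1,1)$, and~\eqref{eq:four} holds. If $B'$ is lowered to $1$, the constraints require both $a>1/4$ and $a<1/4$. The same susceptibility acts at two time steps, and this is what makes three snapshots nonlinear.

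\section{Conclusion}\label{sec:con}
Verification of the FJ model against binary observations is $\ER$-complete at every tolerance below $1/2$, once the horizon exceeds a constant. Margin and contraction assumptions permit a grid search but leave the problem NP-hard. With a fixed horizon and margin, influence matrices of bounded norm and low approximate rank admit efficient approximate verification. Our lower bounds concern the worst case. Open questions include the complexity on sparse random networks, and on undirected graphs without a margin.

\begin{thebibliography}{99}
\bibitem{fj} N. E. Friedkin and E. C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, 1990.
\bibitem{ravazzi} C. Ravazzi, F. Dabbene, C. Lagoa, and A. V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks,'' \emph{IEEE Control Syst. Mag.}, vol.~41, 2021.
\bibitem{xing23} Y. Xing, X. He, H. Fang, and K. H. Johansson, ``Recursive network estimation for a model with binary-valued states,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
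\bibitem{monti} C. Monti, G. De Francisci Morales, and F. Bonchi, ``Learning opinion dynamics from social traces,'' arXiv:2006.01673, 2020.
\bibitem{source} Y. Xing, A. Raghavan, M. T. Schaub, and K. H. Johansson, ``Approximate simulation-based verification of compatibility of the Friedkin--Johnsen model with binary observations,'' arXiv:2604.05196, 2026.
\bibitem{chan} T-H. H. Chan and C. S. Lee, ``On the hardness of opinion dynamics optimization with $L_1$-budget on varying susceptibility to persuasion,'' arXiv:2105.04105, 2021.
\bibitem{biondi} E. Biondi, C. Boldrini, A. Passarella, and M. Conti, ``Rewiring the majority: Structural median opinion control in the Friedkin--Johnsen model,'' arXiv:2610.21933, 2026.
\bibitem{chistikov} D. Chistikov, L. Estrada, M. Paterson, and P. Turrini, ``On the limits of PAC learning of networks from opinion dynamics,'' arXiv:2605.15033, 2026.
\bibitem{mnev} N. E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Springer, 1988.
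\bibitem{shor} P. W. Shor, ``Stretchability of pseudolines is NP-hard,'' in \emph{Applied Geometry and Discrete Mathematics}, AMS, 1991.
\bibitem{matousek} J. Matou\v{s}ek, ``Intersection graphs of segments and $\ER$,'' arXiv:1406.2636, 2014.
\bibitem{stade} J. Stade, ``Probabilistically checkable proofs for the existential theory of the reals,'' arXiv:2605.23517, 2026.
\bibitem{dorfer} J. Dorfer, B. Hahn, J. C. Kirn, T. Miltzow, and B. Vogtenhuber, ``Hardness of approximation in $\ER$: Collinearity logic, order types, and stretchability,'' arXiv:2612.05853, 2026.
\bibitem{gr} V. Guruswami and P. Raghavendra, ``Hardness of learning halfspaces with noise,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
\bibitem{fgkp} V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, ``On agnostic learning of parities, monomials, and halfspaces,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
\bibitem{akk} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol.~58, 1999.
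\bibitem{abs} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{ahrs} P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer, ``Faster MAX-CUT on bounded threshold rank graphs,'' arXiv:2511.11499, 2025.
\bibitem{gps} J. E. Goodman, R. Pollack, and B. Sturmfels, ``Coordinate representation of order types requires exponential storage,'' in \emph{Proc. STOC}, 1989.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{dinur} I. Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.
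\bibitem{mr} P. Manurangsi and P. Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.
\bibitem{alon} N. Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, 2021.
\end{thebibliography}

\end{document}
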